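\documentclass[a4paper,11pt]{amsart}

\usepackage{a4wide,amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dive}{\operatorname{div}}

\title[Neural SDEs for stochastic Volterra equations]{Neural SDEs for stochastic Volterra equations:\\ the trade-off between dimension and stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}


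\begin{document}

\begin{abstract}
  We study how well a neural stochastic differential equation (SDE) can reproduce the paths of a stochastic Volterra equation (SVE) from its driving noise. Consider a scalar SVE with non-vanishing initial noise whose diffusion kernel has a singularity of order $H\in(0,1)$, such as $t^{H-1/2}$ for $H\neq 1/2$ or a jump at a positive lag for $H=1/2$. We prove that every SDE with $n$ latent states and Lipschitz constant $L$ has a root mean square error of order at least $(n(L+\log(nM)))^{-H}$. Here $M$ bounds the size of the terminal state and the Lipschitz constant of the readout. Coefficients and readout may be nonlinear and time-dependent. For power kernels and Lipschitz data, this order is attained once $n$ and $\log M$ are at least polylogarithmic in the accuracy, and five latent states attain it up to a logarithmic factor.
\end{abstract}

\maketitle

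\section{Introduction}

In a stochastic Volterra equation (SVE) the past acts on the present through a convolution kernel. Power kernels $t^{H-1/2}$ produce the irregular paths used in rough volatility, and kernels with a jump describe delays. Bergerhausen, Pr\"omel and Scheffels \cite{BPS24} proposed neural SVEs, derived their universality from stability estimates, and trained them to reproduce solution paths from the driving noise. In one experiment they compare them with neural stochastic differential equations (neural SDEs, see \cite{Kid22}), which have no kernels. The test error of the neural SDE is more than twenty times larger, and they attribute this to the Markov property.

The Markov property alone cannot settle the matter, because only the latent state of a neural SDE is Markovian. Replacing a power kernel by a sum of exponentials turns an SVE into an SDE \cite{CC98,AE19,AK24}. For $H<1/2$ and Lipschitz coefficients, $O(\log^2(1/\varepsilon))$ states suffice for the accuracy $\varepsilon$ \cite{BB23}. These SDEs are very stiff: their mean-reversion speeds grow like a power of $1/\varepsilon$. It is natural to hope that a nonlinear, time-dependent model, as found by training, could be both small and non-stiff, and thereby match a neural SVE.

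We show that this is impossible. Let the diffusion kernel of a scalar SVE have a singularity of order $H$ (Assumption~\ref{ass:kernel}), and let its noise not vanish initially. If an SDE with $n$ latent states and Lipschitz constant $L$ reproduces the solution with a small root mean square error $\varepsilon$, then
\begin{equation}\label{eq:intro}
  n\Big(L+\log\frac{M}{\varepsilon}\Big)\geq c\,\varepsilon^{-1/H};
\end{equation}
see Theorem~\ref{thm:lower}. Here $M$ bounds the Lipschitz constant of the readout and the $L^2$-norm of the terminal state. Nothing is assumed about the architecture or about regularity in time. For the two relevant test equations of \cite{BPS24}, the right-hand side is $c\varepsilon^{-10}$ and $c\varepsilon^{-2}$, respectively.

For power kernels and Lipschitz data the bound is sharp in all three parameters. The optimal error is of exact order $(n(L+\log M))^{-H}$ once $n$ and $\log M$ exceed fixed powers of a logarithm (Theorem~\ref{thm:upper}). Moreover, five latent states achieve the error $O((\log^3L/L)^{H})$ with $\log M=O(\log^3L)$ (Theorem~\ref{thm:five}). So, for these equations, dimension and stiffness can be exchanged almost freely, and their product is the price of dropping the kernel.

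The reason for \eqref{eq:intro} is not a lack of storage, as the exponential sums show. It is the need to erase. To follow a rough process, the latent state must at each moment know something about the most recent Brownian increment, at the time resolution $\varepsilon^{1/H}$. The flow of an SDE is invertible, so it can make room for this information only by contracting volume or by spreading out, and $nL$ bounds the rate of contraction. This is the mechanism behind Landauer's principle \cite{Lan61}. The corresponding relation between entropy and the sum of the Lyapunov exponents of a stationary random flow is classical \cite{Led84,Bax89}; see also \cite{BBP22}. Proposition~\ref{prop:memory} is a finite-time version of it, and our contribution is its use as a sharp obstruction to approximation.

The earlier lower bounds known to us restrict the approximation in other ways. For exponential sums, Newman's inequality \cite{New76} bounds derivatives by the sum of the exponents, and Theorem~\ref{thm:lower} can be read as a nonlinear counterpart. The barriers in \cite{NS16,Tan26} concern methods that observe finitely many values of the noise, whereas an SDE sees the entire Brownian path. In \cite{KLS26}, discretized SDEs of bounded dimension are shown to form a meagre set of processes, which gives no rate for a given target. For recurrent networks, the capacity bounds in \cite{GGO20} are in terms of the dimension, and the inverse theorems in \cite{LHEL20,WLL23} concern the decay of memory at large lags. Our obstruction arises on short time scales. Our constructions adapt the dyadic splitting of fast multipole and fast convolution methods \cite{GR87,SLL06}, and the simulation of automata by differential equations with alternating registers \cite{Bra95}.

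\smallskip

\noindent\textbf{Organization of the paper:} Section~\ref{sec:results} contains the setting and the results, and Section~\ref{sec:examples} applies them to examples. The lower bound is proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}.

\section{Approximation of SVEs by latent SDEs}\label{sec:results}

Fix $T>0$ and a filtration $(\cF_t)_{t\in[0,T]}$ with the usual conditions. Let $W$ be an $m$-dimensional Brownian motion for this filtration, with first component $B$. The target is a solution of the scalar SVE
\begin{equation}\label{eq:SVE}
  X_t=\xi g(t)+\int_0^tK_\mu(t-s)\mu(s,X_s)\dd s+\int_0^tK_\sigma(t-s)\sigma(s,X_s)\dd B_s,\quad t\in[0,T],
\end{equation}
where $\xi$ is $\cF_0$-measurable. Kernels are extended by zero to negative arguments. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $|\cdot|$ for Euclidean and Frobenius norms, and we set
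\begin{equation*}
  \|F\|:=\Big(\int_0^T\E[F_t^2]\dd t\Big)^{1/2}
\end{equation*}
for a process $F$. Constants $c,C>0$ may change from line to line. They depend only on $T$, the equation \eqref{eq:SVE} and its solution.

\subsection{Latent SDEs}

A \textit{latent SDE} of dimension $n$ is a system
\begin{equation}\label{eq:SDE}
  Z_t=\zeta\gamma(t)+\int_0^tb(s,Z_s)\dd s+\int_0^ta(s,Z_s)\dd W_s,\qquad Y_t=\Pi(t,Z_t).
\end{equation}
Here $\zeta\in L^2(\Omega;\R^n)$ is $\cF_0$-measurable and $\gamma\colon[0,T]\to\R$ is continuous. The functions $b$, $a$, $\Pi$ on $[0,T]\times\R^n$ take values in $\R^n$, $\R^{n\times m}$, $\R$, are measurable, and are bounded on $[0,T]\times\{0\}$. The neural SDE of \cite[Section~3.5]{BPS24}, where $n$ is called $d_h$, is the case in which $b,a,\gamma$ are networks, $\zeta$ is the lift of $\xi$, and $\Pi$ is a linear layer.

For $n,L,M\geq1$, let $\cN(n,L,M)$ be the class of latent SDEs of dimension $n$ such that, for all $t,z,z'$,
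\begin{equation}\label{eq:class}
\begin{aligned}
  |b(t,z)-b(t,z')|&\leq L|z-z'|, & |a(t,z)-a(t,z')|^2&\leq L|z-z'|^2,\\
  |\Pi(t,z)-\Pi(t,z')|&\leq M|z-z'|, & \|Z_T\|_2&\leq M.
\end{aligned}
\end{equation}
The square in the condition on $a$ makes $L$ a rate, which we call the stiffness. The condition on $Z_T$ is mild: if $\|\zeta\|_2\sup|\gamma|$, $|b(\cdot,0)|$ and $|a(\cdot,0)|$ are at most $M_0$, then $\|Z_T\|_2\leq CM_0e^{CL}$ by It\^o's formula and Gr\"onwall's lemma. We are interested in the optimal error
\begin{equation*}
  e(n,L,M):=\inf_{\cN(n,L,M)}\|X-Y\|.
\end{equation*}
It is non-increasing in each argument, since idle coordinates can be added.

The lower bound uses only two one-sided consequences of \eqref{eq:class}. We say that \eqref{eq:SDE} has \textit{contraction rate} at most $D\geq0$ and \textit{expansion rate} at most $\lambda\geq0$ if, for every $t$,
\begin{align}
  -\dive b(t,z)+\tfrac12|\nabla a(t,z)|^2&\leq D\quad\text{for a.e. }z,\label{eq:D}\\
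  2\langle z-z',b(t,z)-b(t,z')\rangle+|a(t,z)-a(t,z')|^2&\leq2\lambda|z-z'|^2\quad\text{for all }z,z'.\label{eq:lambda}
\end{align}
Derivatives are taken in $z$, and $|\nabla a|^2=\sum_{i,j,k}(\partial_ja_{ik})^2$. In $\cN(n,L,M)$ one can always take $D=\frac32nL$ and $\lambda=\frac32L$.

\subsection{The lower bound}

The first assumption says that $K_\sigma$ has regularity $H$ and, near some lag, no more.

\begin{assumption}\label{ass:kernel}
  Let $K_\mu\in L^1([0,T])$ and $K_\sigma\in L^2([0,T])$. There are $H\in(0,1)$, $\tau\in[0,T)$ and $c,C>0$ such that, as $h\downarrow0$:
  \begin{enumerate}
    \item[(i)] the kernels satisfy
    \begin{equation*}
      \int_{-h}^{T-h}|K_\sigma(r+h)-K_\sigma(r)|^2\dd r\leq Ch^{2H},\qquad\int_{-h}^{T-h}|K_\mu(r+h)-K_\mu(r)|\dd r=o(h^H);
    \end{equation*}
    \item[(ii)] there is $\tau_h\in[0,\tau]$ such that, for $r\in(\tau_h,\tau_h+h)$, the difference $K_\sigma(r)-K_\sigma(r+h)$ has constant sign and modulus at least $ch^{H-1/2}$.
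  \end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:coefficients}
  The functions $g,\mu,\sigma$ are continuous, and $\mu,\sigma$ grow at most linearly in $x$, uniformly in $t$. Moreover, $\xi\in L^2(\Omega)$ and $\bP(\sigma(0,\xi g(0))\neq0)>0$, and $X$ is a progressively measurable solution of \eqref{eq:SVE} with $\sup_t\|X_t\|_2<\infty$.
\end{assumption}

Uniqueness is not required, and $X$ may be a weak solution.

\begin{theorem}\label{thm:lower}
  Under Assumptions~\ref{ass:kernel} and~\ref{ass:coefficients} there are $c,\varepsilon_0>0$ with the following property. If a latent SDE in $\cN(n,L,M)$ satisfies \eqref{eq:D}, \eqref{eq:lambda} and $\|X-Y\|\leq\varepsilon\leq\varepsilon_0$, then
  \begin{equation}\label{eq:lower}
    D+n\Big(\lambda+\log\frac M\varepsilon\Big)\geq c\,\varepsilon^{-1/H}.
  \end{equation}
  In particular, \eqref{eq:intro} holds, and for all $n,L,M\geq1$,
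  \begin{equation}\label{eq:lower2}
    e(n,L,M)\geq c\,\big(n(L+\log(nM))\big)^{-H}.
  \end{equation}
\end{theorem}

\begin{proof}
  See Appendix~\ref{app:lower}.
\end{proof}

The key step limits what a latent state can know about the recent noise. To state it, we blur the initial condition. Enlarge the probability space by a standard normal vector $\Gamma$ in $\R^n$ that is independent of $\cF_T$. For $\delta>0$, let $Z^\delta$ solve \eqref{eq:SDE} with $\zeta\gamma(t)$ replaced by $\zeta\gamma(t)+\delta n^{-1/2}\Gamma$. Given $0=t_0<\dots<t_N\leq T$, put
\begin{equation*}
  G_j:=\frac{B_{t_j}-B_{t_{j-1}}}{\sqrt{t_j-t_{j-1}}},\qquad\cG_j:=\cF_0\vee\sigma\big(Z^\delta_{t_j},\,(W_t-W_{t_j})_{t\geq t_j}\big).
\end{equation*}

\begin{proposition}\label{prop:memory}
  For every latent SDE in $\cN(n,L,M)$ satisfying \eqref{eq:D}, every $\delta>0$ and all $t_0,\dots,t_N$ as above,
  \begin{equation}\label{eq:memory}
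    \sum_{j=1}^N\big\|\E[G_j\,|\,\cG_j]\big\|_2^2\leq2DT+n\log\frac{\E[|Z^\delta_T|^2]}{\delta^2}.
  \end{equation}
\end{proposition}

\begin{proof}
  See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
  The right-hand side of \eqref{eq:memory} does not depend on $N$, and both of its constants are optimal. Take $n=m=a=1$, $\zeta=0$ and partitions of $[0,T]$ whose mesh tends to zero. For $b=0$, both sides equal $\log(1+T/\delta^2)$ in the limit. For $b(t,z)=-Dz$ and $\delta^2=1/(2D)$, both equal $2DT$.
\end{remark}

\subsection{Sharpness}

For the upper bounds we restrict ourselves to power kernels.

\begin{assumption}\label{ass:power}
  Let $K_\mu=K_\sigma=K$, where $K(t)=t^{H-1/2}$ and $H\in(0,1)\setminus\{\frac12\}$. The functions $g,\mu,\sigma$ are Lipschitz continuous in all variables, $\xi\in L^4(\Omega)$, and $\bP(\sigma(0,\xi g(0))\neq0)>0$.
\end{assumption}

In this case $X$ denotes the unique solution with $\sup_t\|X_t\|_4<\infty$. Assumptions~\ref{ass:kernel} and~\ref{ass:coefficients} are then satisfied; see Subsection~\ref{subsec:power}.

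\begin{theorem}\label{thm:upper}
  Under Assumption~\ref{ass:power} there are $c,C>0$ with the following property. Let $n,M\geq1$, $L\geq2$ and $\Lambda:=n(L+\log M)$. If $n\geq C\log^3\Lambda$ and $\log M\geq C\log^2\Lambda$, then
  \begin{equation*}
    c\,\Lambda^{-H}\leq e(n,L,M)\leq C\Lambda^{-H}.
  \end{equation*}
\end{theorem}

\begin{proof}
  See Appendix~\ref{app:upper}.
\end{proof}

In the experiments of \cite{BPS24} the latent dimension is a small constant, mostly $12$. The next result covers this regime.

\begin{theorem}\label{thm:five}
  Under Assumption~\ref{ass:power} there are $c,C>0$ such that, for all $n\geq5$, $L\geq C$ and $M$ with $C\log^3L\leq\log M\leq L$,
  \begin{equation*}
    c\,\big(n(L+\log n)\big)^{-H}\leq e(n,L,M)\leq C\Big(\frac{\log^3L}{L}\Big)^{H}.
  \end{equation*}
\end{theorem}

\begin{proof}
  See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
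  Under Assumption~\ref{ass:power}, replacing $K$ in \eqref{eq:SVE} by any kernel at $L^2$-distance $\varepsilon$ causes an error $O(\varepsilon)$; see \cite{AK24} or \eqref{eq:contraction} below. Thus an SVE model gains accuracy by refining one deterministic function of time, while its dimension and its Lipschitz constants in the state stay fixed. In $\cN(n,L,M)$ arbitrary functions of time are available for free, and the error still obeys \eqref{eq:lower2}.
\end{remark}

\begin{remark}
  The latent SDEs constructed for both upper bounds use only $B$, have $\gamma\equiv1$, and have a linear, time-independent readout. Their coefficients are discontinuous in time, and in Theorem~\ref{thm:five} the initial state is a nonlinear function of $\xi$. So sharpness refers to the class $\cN(n,L,M)$, and not to networks of a given size. We do not know whether the logarithmic gap in Theorem~\ref{thm:five} can be closed. All results concern the pathwise error of supervised learning. They make no statement about approximation in law, for which better kernel approximations are known \cite{BB23b}.
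\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Power kernels and the rough Heston equation}\label{subsec:power}

Let $K_\mu=K_\sigma=t^{\alpha}$ with $\alpha=H-\frac12\neq0$ and $H\in(0,1)$. By scaling, the two integrals in Assumption~\ref{ass:kernel}(i) are $O(h^{2H})$ and $O(h^{\min\{1,H+1/2\}})$. The function $|r^\alpha-(r+h)^\alpha|$ decreases in $r$, so it is at least $|2^\alpha-1|h^\alpha$ on $(0,h)$. Hence (ii) holds with $\tau_h=0$.

The rough Heston equation in \cite[Section~3.2]{BPS24} has $\alpha=-0.4$. By Theorem~\ref{thm:lower}, approximating any of its solutions with bounded second moments requires
\begin{equation*}
  n\big(L+\log(M/\varepsilon)\big)\geq c\,\varepsilon^{-10}.
\end{equation*}
We do not claim sharpness for this equation, because the square-root coefficient brings a separate obstruction, the failure of pathwise uniqueness \cite{Hub26,Tan26}. The exponent $10$ is sharp when the square root is replaced by a Lipschitz function that does not vanish at the initial value.

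\subsection{A kernel that changes sign}

The comparison with neural SDEs in \cite[Section~3.5]{BPS24} uses
\begin{equation*}
  K_\mu=K_\sigma=\mathbf 1_{[0,T/4]}-\mathbf 1_{(T/4,T]},\qquad\mu(t,x)=2-x,\qquad\sigma(t,x)=\sqrt{|x|},
\end{equation*}
with $g\equiv1$ and Gaussian $\xi$. The integrals in Assumption~\ref{ass:kernel}(i) equal $5h$ and $3h$, and $K_\sigma(r)-K_\sigma(r+h)=2$ on $(T/4-h,T/4)$. Thus Theorem~\ref{thm:lower} applies with $H=\frac12$, and every solution with bounded second moments satisfies
\begin{equation*}
  e(n,L,M)\geq\frac{c}{\sqrt{n(L+\log(nM))}}.
\end{equation*}
This limitation is independent of the training method and of the amount of data. We do not prove a matching upper bound for this kernel.

\subsection{Sums of exponentials}

Let $X_t=\int_0^t(t-s)^{H-1/2}\dd B_s$ with $H\in(0,\frac12)$. The usual multi-factor approximation is $Y=\sum_{i=1}^nw_iZ^i$, where $\mathrm dZ^i=-x_iZ^i\dd t+\mathrm dB$, $Z^i_0=0$ and $x_i\geq0$. One can take $D=\sum_ix_i$, $\lambda=0$ and $M=\max\{1,|w|,\sqrt{nT}\}$. If $n\log(M/\varepsilon)=o(\varepsilon^{-1/H})$, then \eqref{eq:lower} gives $\sum_ix_i\geq c\,\varepsilon^{-1/H}$ for small $\varepsilon$. The same bound on $D$ holds for every nonlinear model with $n(\lambda+\log(M/\varepsilon))=o(\varepsilon^{-1/H})$. In this sense, the fast mean reversion of multi-factor models cannot be removed by adding nonlinearity.

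\appendix

\section{Proofs of Proposition~\ref{prop:memory} and Theorem~\ref{thm:lower}}\label{app:lower}

We write $\Ent$ for differential entropy and $I$ for mutual information.

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
  \textit{Step 1: Reductions.} Adding a point, we may assume $t_N=T$. The $\sigma$-field $\cF_0$, the vector $\Gamma$ and the process $W$ are independent, and $Z^\delta_{t_j}$ is a function of $\zeta$, $\Gamma$ and $(W_t)_{t\leq t_j}$. Hence $\E[G_j|\cG_j]=\E[G_j|\zeta,Z^\delta_{t_j}]$. By conditioning on $\zeta$ and using the concavity of the logarithm, it suffices to treat deterministic $\zeta$.

  Next, convolve $b$ and $a$ in $z$ with a smooth probability density of small compact support. By Jensen's inequality this preserves \eqref{eq:D} and the Lipschitz constants. As the support shrinks, the coefficients converge uniformly, so the solutions converge in $L^2$ at each time. The left-hand side of \eqref{eq:memory} is lower semicontinuous under this convergence, because
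  \begin{equation*}
    \big\|\E[G|U]\big\|_2^2=\sup_{f\in C_b(\R^n)}\E\big[2Gf(U)-f(U)^2\big]
  \end{equation*}
  for any $G\in L^2(\Omega)$ and any random vector $U$. We may therefore assume that $b,a$ are smooth in $z$, with bounded derivatives of every order at least one.

  \textit{Step 2: Volume contraction.} The process $U_t:=Z^\delta_t-\zeta\gamma(t)$ solves an SDE whose coefficients are translates of $b$ and $a$, and $U_0=\delta n^{-1/2}\Gamma$. An SDE with such coefficients generates a flow of $C^1$-diffeomorphisms $\phi_{s,t}$ of $\R^n$, where $\phi_{s,t}$ depends only on the increments of $W$ on $[s,t]$; see \cite[Theorem~4.6.5]{Kun90}. Let $a_k$ be the columns of $a$. It\^o's formula for the linearized equation gives
  \begin{equation*}
    \log\det\nabla\phi_{s,t}(u)=\int_s^t\Big(\dive b-\frac12\sum_k\operatorname{tr}\big((\nabla a_k)^2\big)\Big)\dd r+\sum_k\int_s^t\dive a_k\dd W^k_r,
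  \end{equation*}
  where the integrands are evaluated at $(r,\zeta\gamma(r)+\phi_{s,r}(u))$. They are bounded, so the $L^1(\Omega)$-norm of the left-hand side is bounded in $u$. Since $\operatorname{tr}(A^2)\leq|A|^2$ for every square matrix $A$, condition \eqref{eq:D} yields
  \begin{equation}\label{eq:logdet}
    \E[\log\det\nabla\phi_{s,t}(u)]\geq-D(t-s).
  \end{equation}

  \textit{Step 3: Entropy balance.} Let $\cW_j$ be the path of increments of $W$ on $[t_{j-1},t_j]$, which is independent of $U_{t_{j-1}}$. Suppose that $\Ent(U_{t_{j-1}})$ is finite, as it is for $j=1$. Given $\cW_j$, the vector $U_{t_j}$ is the image of $U_{t_{j-1}}$ under a fixed diffeomorphism. By a change of variables and \eqref{eq:logdet},
  \begin{align*}
    \Ent(U_{t_j}|\cW_j)&=\Ent(U_{t_{j-1}})+\E\big[\log\det\nabla\phi_{t_{j-1},t_j}(U_{t_{j-1}})\big]\\
    &\geq\Ent(U_{t_{j-1}})-D(t_j-t_{j-1}).
  \end{align*}
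  The entropy $\Ent(U_{t_j})$ is at least this large, and it is bounded above because $U_{t_j}\in L^2$. By induction all these entropies are finite, and
  \begin{equation*}
    I(U_{t_j};\cW_j)=\Ent(U_{t_j})-\Ent(U_{t_j}|\cW_j)\leq\Ent(U_{t_j})-\Ent(U_{t_{j-1}})+D(t_j-t_{j-1}).
  \end{equation*}
  We sum over $j$. Entropy is translation invariant and, for a given second moment, is maximized by the centred isotropic Gaussian. Therefore
  \begin{equation}\label{eq:balance}
    \sum_{j=1}^NI(U_{t_j};\cW_j)\leq DT+\Ent(Z^\delta_T)-\Ent(U_0)\leq DT+\frac n2\log\frac{\E[|Z^\delta_T|^2]}{\delta^2}.
  \end{equation}

  Finally, a law on $\R$ with mean $y$ has relative entropy at least $y^2/2$ with respect to the standard normal law. This follows from the Donsker--Varadhan inequality with the test function $x\mapsto yx$. Applying it to the conditional law of $G_j$, which is a function of $\cW_j$, we get
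  \begin{equation*}
    I(U_{t_j};\cW_j)\geq I(U_{t_j};G_j)\geq\tfrac12\big\|\E[G_j|U_{t_j}]\big\|_2^2.
  \end{equation*}
  Together with \eqref{eq:balance} this proves \eqref{eq:memory}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  \textit{Step 1: The future of $X$ remembers each increment.} Write $\bar X:=X-\xi g=X^\mu+X^\sigma$, where $X^\mu$ and $X^\sigma$ are the two integrals in \eqref{eq:SVE}. By Minkowski's inequality, It\^o's isometry and Assumption~\ref{ass:kernel}(i),
  \begin{equation}\label{eq:increments}
    \|X^\mu_{t+h}-X^\mu_t\|_2=o(h^H),\qquad\|X^\sigma_{t+h}-X^\sigma_t\|_2\leq Ch^H,
  \end{equation}
  uniformly in $t\in[0,T-h]$. In particular, $X_s\to X_0$ in $L^2$ as $s\to0$. Put $\sigma_s:=\sigma(s,X_s)$ and $\kappa:=\operatorname{sign}\sigma_0$. By continuity and uniform integrability, $\E[\kappa\sigma_s]\to\E|\sigma_0|>0$. So there is $t_*\in(0,(T-\tau)/2)$ such that $\E[\kappa\sigma_s]\geq\frac12\E|\sigma_0|$ for $s\leq t_*$.

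  For small $h$ let $\ell:=h/2$, $t_j:=j\ell$ and $N:=\lfloor t_*/\ell\rfloor\geq t_*/h$. For $j=1,\dots,N$ and a process $F$, define
  \begin{equation*}
    J_j:=(t_j+\tau_h,\,t_j+\tau_h+\ell),\qquad V_j(F):=\frac1\ell\int_{J_j}(F_t-F_{t+h})\dd t.
  \end{equation*}
  Only times in $[t_j,T]$ enter $V_j$. Since $\kappa$ is $\cF_0$-measurable, It\^o's isometry gives, for $t\in J_j$,
  \begin{equation*}
    \E\big[\kappa G_j(X^\sigma_t-X^\sigma_{t+h})\big]=\ell^{-1/2}\int_{t_{j-1}}^{t_j}\big(K_\sigma(t-s)-K_\sigma(t-s+h)\big)\E[\kappa\sigma_s]\dd s.
  \end{equation*}
  Here $t-s\in(\tau_h,\tau_h+h)$. By Assumption~\ref{ass:kernel}(ii), the right-hand side has the same sign for all $t\in J_j$ and modulus at least $ch^H$. Combining this with \eqref{eq:increments}, we find $c_1,C_1>0$ such that, for small $h$ and all $j$,
  \begin{equation}\label{eq:target}
    \big|\E[\kappa G_jV_j(\bar X)]\big|\geq c_1h^H,\qquad\|V_j(\bar X)\|_2\leq C_1h^H.
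  \end{equation}
  The intervals $J_j$ are disjoint, so the Cauchy--Schwarz inequality also gives
  \begin{equation}\label{eq:bessel}
    \sum_{j=1}^N\|V_j(F)\|_2^2\leq\frac4\ell\|F\|^2\leq\frac{8N}{t_*}\|F\|^2.
  \end{equation}

  \textit{Step 2: So does the latent state.} It\^o's formula and \eqref{eq:lambda} imply $\|Z^\delta_t-Z_t\|_2\leq\delta e^{\lambda t}$. Choose
  \begin{equation*}
    \delta:=\frac{\varepsilon e^{-\lambda T}}{\sqrt T\,M}
  \end{equation*}
  and set $Y^\delta_t:=\Pi(t,Z^\delta_t)$. Then $\|Y^\delta-X\|\leq2\varepsilon$. Define $h$ by $c_1h^H=4\varepsilon\sqrt{8/t_*}$, which is small if $\varepsilon_0$ is. Let
  \begin{equation*}
    \tilde V_j:=V_j(Y^\delta-\xi g)=V_j(\bar X)+V_j(Y^\delta-X).
  \end{equation*}
  By \eqref{eq:bessel}, $\sum_j\|V_j(Y^\delta-X)\|_2^2\leq N(c_1h^H/2)^2$. Hence \eqref{eq:target} yields
  \begin{equation*}
    \sum_{j=1}^N\big|\E[\kappa G_j\tilde V_j]\big|\geq\frac{c_1}2Nh^H,\qquad\sum_{j=1}^N\|\tilde V_j\|_2^2\leq(C_1+c_1)^2Nh^{2H}.
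  \end{equation*}
  By strong existence and uniqueness for \eqref{eq:SDE}, the path $(Z^\delta_t)_{t\geq t_j}$ is $\cG_j$-measurable, and so is $\kappa\tilde V_j$. Thus $|\E[\kappa G_j\tilde V_j]|\leq\|\E[G_j|\cG_j]\|_2\|\tilde V_j\|_2$. By the Cauchy--Schwarz inequality,
  \begin{equation*}
    \sum_{j=1}^N\big\|\E[G_j|\cG_j]\big\|_2^2\geq\frac{c_1^2}{4(C_1+c_1)^2}\,N\geq c\,\varepsilon^{-1/H}.
  \end{equation*}

  \textit{Step 3: Conclusion.} We have $\|Z^\delta_T\|_2/\delta\leq e^{\lambda T}(1+\sqrt TM^2/\varepsilon)$. Proposition~\ref{prop:memory} therefore gives
  \begin{equation*}
    c\,\varepsilon^{-1/H}\leq2DT+2n\lambda T+2n\log\big(1+\sqrt TM^2/\varepsilon\big).
  \end{equation*}
  For $\varepsilon_0\leq\frac12$ this implies \eqref{eq:lower}, and \eqref{eq:intro} follows with $D=\frac32nL$ and $\lambda=\frac32L$.

  To obtain \eqref{eq:lower2}, put $\Lambda':=n(L+\log(nM))\geq1$ and $\varepsilon:=c_2\Lambda'^{-H}$ with $c_2\leq\varepsilon_0$. Since $\log\Lambda'\leq\log n+L+\log(nM)$, the left-hand side of \eqref{eq:intro} is at most $(2+\log(1/c_2))\Lambda'$. Its right-hand side is $c\,c_2^{-1/H}\Lambda'$. For a small constant $c_2$ these are incompatible, so no member of $\cN(n,L,M)$ has error at most $\varepsilon$.
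\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:five}}\label{app:upper}

Throughout, Assumption~\ref{ass:power} is in force and $\alpha:=H-\frac12$. The lower bounds in both theorems are special cases of \eqref{eq:lower2}; in Theorem~\ref{thm:upper} note that $M\geq n$ if $C$ is large. It remains to construct the approximations.

We first realize the kernel by a linear system with a prescribed damping rate $\rho$. Its coordinates serve as registers that are written, read and erased in turn. When $\rho$ is small, erasing takes long, and more registers are needed.

\begin{lemma}\label{lem:registers}
  For $h\in(0,\frac12)$ and $\rho\geq1$ there are an integer
  \begin{equation*}
    p\leq C\Big(\log^2\frac1h+\frac1{\rho h}\Big),
  \end{equation*}
  a measurable function $\beta$ and a Lipschitz function $\psi$ from $[0,T]$ to $\R^p$, and diagonal matrices $A(t)$ with measurable entries in $\{0,\rho\}$, such that the following holds. One has $|\beta|+|\psi|+|\psi'|\leq Ch^{-2}$, $\psi\cdot\beta=0$ and $A\psi=0$. With $\Phi(t,s):=\exp(-\int_s^tA(r)\dd r)$, the kernel $\hat K(t,s):=\psi(t)\cdot\Phi(t,s)\beta(s)$ satisfies
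  \begin{equation}\label{eq:kernel error}
    \sup_{t\in[0,T]}\int_0^t|\hat K(t,s)-K(t-s)|^2\dd s\leq Ch^{2H}.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $\ell_j:=2^jh$, and let $J\geq0$ be minimal with $\ell_{J+1}\geq T$. The intervals of level $j$ are $I=[u,u+\ell)$ with $\ell=\ell_j$ and $u\in\{0,\ell,2\ell,\dots\}$. Let $r_I$ be the function that is $0$ up to $u+2\ell$, is $1$ from $u+3\ell$ on, and is affine in between. Put $\chi_I:=r_I-r_{I'}$, where $I'\supset I$ has level $j+1$. The function $r_{I'}$ is $0$ up to $u+3\ell$ and $1$ from $u+6\ell$ on. Hence $0\leq\chi_I\leq1$, $|\chi_I'|\leq1/\ell$, and $\chi_I$ vanishes outside $(u+2\ell,u+6\ell)$. If $I_j(s)$ denotes the interval of level $j$ containing $s$, then, for $t\leq T$,
  \begin{equation}\label{eq:partition}
    \sum_{j=0}^J\chi_{I_j(s)}(t)=r_{I_0(s)}(t).
  \end{equation}
  This lies in $[0,1]$ and equals $1$ for $t-s\geq3h$.

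  To each level $j\leq J$ we allot $N_j:=6+\lceil(j+1)/(\rho\ell_j)\rceil$ banks of $j+1$ coordinates each. The total number of coordinates is
  \begin{equation*}
    p=\sum_{j=0}^J(j+1)N_j\leq7(J+1)^2+\frac1{\rho h}\sum_{j\geq0}(j+1)^22^{-j},
  \end{equation*}
  as claimed. The interval $I=[u,u+\ell)$ of level $j$, with midpoint $v$, occupies the bank with number $u/\ell\bmod N_j$ during the period $[u,u+N_j\ell)$. In this period, coordinate $i\in\{0,\dots,j\}$ of the bank has
  \begin{gather*}
    \beta_i(t):=\mathbf 1_I(t)\Big(\frac{v-t}\ell\Big)^i,\qquad\psi_i(t):=\chi_I(t)\binom\alpha i\ell^i(t-v)^{\alpha-i},\\
    A_{ii}(t):=\rho\,\mathbf 1_{[u+6\ell,\,u+N_j\ell)}(t),
  \end{gather*}
  where $\psi_i:=0$ wherever $\chi_I=0$. All three functions vanish before the bank is first occupied. No two of them are nonzero at the same time, so $\psi\cdot\beta=0$ and $A\psi=0$. We have $|\binom\alpha i|\leq1$, and $\frac32\ell\leq t-v\leq\frac{11}2\ell$ on the support of $\chi_I$. Therefore
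  \begin{equation*}
    |\beta_i|\leq2^{-i},\qquad|\psi_i|\leq C\ell^\alpha(2/3)^i,\qquad|\psi_i'|\leq C\ell^{\alpha-1}.
  \end{equation*}
  As $p\leq C/h$, the stated bounds on $\beta,\psi,\psi'$ follow.

  Now fix $t$ and a level $j$. At most four intervals $I$ of this level have $\chi_I(t)\neq0$. The bank of such an interval contributes to $\hat K(t,s)$ in two ways.
  \begin{itemize}
    \item For $s\in I$ no damping occurs between $s$ and $t$. The contribution is $\chi_I(t)$ times the first $j+1$ terms of the binomial series of $((t-v)+(v-s))^\alpha$. It differs from $\chi_I(t)K(t-s)$ by at most $C\ell_j^\alpha3^{-j}$.
    \item For $s\in I-\nu N_j\ell_j$ with an integer $\nu\geq1$, there are $\nu$ damping periods between $s$ and $t$. Since $\rho(N_j-6)\ell_j\geq j+1$, the contribution has modulus at most $C\ell_j^\alpha e^{-\nu(j+1)}$.
  \end{itemize}
  For all other $s$ the contribution vanishes. Thus level $j$ reproduces $\chi_{I_j(s)}(t)K(t-s)$ up to an error of norm at most $C\ell_j^He^{-j}$ in $L^2(\mathrm ds)$. These errors sum to at most $Ch^H$. By \eqref{eq:partition}, the remaining error is bounded by the $L^2$-norm of $K$ on $[0,3h]$, which is also at most $Ch^H$.
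\end{proof}

We shall use the following standard stability estimates. For deterministic $f$ and progressively measurable $P,Q$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:BDG}
  \Big\|\int_0^tf(s)(P_s\dd s+Q_s\dd B_s)\Big\|_4^2\leq C\int_0^tf(s)^2\big(\|P_s\|_4^2+\|Q_s\|_4^2\big)\dd s.
\end{equation}
Put $\|F\|_*:=\sup_te^{-\omega t}\|F_t\|_4$ and
\begin{equation*}
  (\cS F)_t:=\xi g(t)+\int_0^tK(t-s)\big(\mu(s,F_s)\dd s+\sigma(s,F_s)\dd B_s\big).
\end{equation*}
Define $\hat\cS$ in the same way with a kernel $\hat K(t,s)$ that satisfies \eqref{eq:kernel error}. We fix $\omega$ so large that \eqref{eq:BDG} yields
\begin{equation}\label{eq:contraction}
  \|\cS F-\cS F'\|_*\leq\tfrac18\|F-F'\|_*,\qquad\|\hat\cS F-\cS F\|_*\leq Ch^H(1+\|F\|_*).
\end{equation}
The solution $X$ is the fixed point of $\cS$, and \eqref{eq:BDG} also gives $\|X_t-X_s\|_4\leq C|t-s|^H$.

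\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Feeding the output of Lemma~\ref{lem:registers} back into its input could create a large Lipschitz constant. We avoid the feedback by Picard iteration on finer and finer scales.

  \textit{Step 1: A triangular system.} Let $h_0$ be a small constant, let $N$ be large, and let $\rho\geq1$. Put $h_i:=2^{-i}h_0$, $h:=h_N$ and $\rho_i:=\max\{1,2^{(i-N)/2}\rho\}$. For $i=1,\dots,N$, Lemma~\ref{lem:registers} with parameters $(h_i,\rho_i)$ provides $p_i,\beta^i,\psi^i,A^i$ and an operator $\hat\cS_i$. Define $X^0:=0$ and $X^i:=\hat\cS_iX^{i-1}$. If $h_0$ is small, \eqref{eq:contraction} shows that
  \begin{equation*}
    \|X^i-X\|_*\leq\tfrac14\|X^{i-1}-X\|_*+Ch_i^H.
  \end{equation*}
  Since $2^H<2$, induction gives $\|X^i-X\|_*\leq Ch_i^H$.

  By variation of constants, $X^i=\xi g+\psi^i\cdot U^i$, where $U^i_0=0$ and
  \begin{equation*}
    \mathrm dU^i_t=-A^i(t)U^i_t\dd t+\beta^i(t)\big(\mu(t,X^{i-1}_t)\dd t+\sigma(t,X^{i-1}_t)\dd B_t\big).
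  \end{equation*}
  We add two scalar coordinates, $U^0:=\xi$ and $U^{N+1}:=X^N$. Because $\psi^N\cdot\beta^N=0$ and $A^N\psi^N=0$,
  \begin{equation*}
    \mathrm dU^{N+1}_t=\big(g'(t)U^0_t+(\psi^N)'(t)\cdot U^N_t\big)\dd t.
  \end{equation*}
  Thus $(U^0,\dots,U^{N+1})$ is a latent SDE whose last coordinate has error at most $Ch^H$. Its dimension is
  \begin{equation}\label{eq:dimension}
    2+\sum_{i=1}^Np_i\leq C_1\Big(\log^3\frac1h+\frac1{\rho h}\Big).
  \end{equation}
  Apart from the term $-A^iU^i$, the coefficients of block $i$ depend only on the blocks $0$ and $i-1$, with Lipschitz constants at most $Ch^{-4}$. Moreover, $\|U^i_T\|_2\leq Ch^{-2}$.

  \textit{Step 2: Two rescalings.} (a) Let $Z^i:=h^{5i}U^i$. The coupling terms now have Lipschitz constants at most $Ch$ in each block, and so at most $C(N+1)h\leq1$ in total if $h$ is small. The readout is $h^{-5(N+1)}Z^{N+1}$. Hence this system satisfies \eqref{eq:class} with stiffness $\rho+1$ and with
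  \begin{equation*}
    \log M=C_1\log^2(1/h).
  \end{equation*}

  (b) Put $A^0:=A^{N+1}:=0$, $\rho_{N+1}:=0$, $w_0:=1$ and $w_i:=h^5e^{-\rho_iT}w_{i-1}$. Let
  \begin{equation*}
    Z^i_t:=w_i\exp\Big(\int_0^tA^i(r)\dd r\Big)U^i_t.
  \end{equation*}
  The damping terms disappear. The matrix exponential has operator norm at most $e^{\rho_iT}$, and its inverse has norm at most $1$. So the coupling terms again have total Lipschitz constant at most $1$, and $\|Z_T\|_2\leq C$. The readout is $Z^{N+1}/w_{N+1}$, and $\sum_i\rho_i\leq N+C\rho$. Hence this system satisfies \eqref{eq:class} with stiffness $1$ and with
  \begin{equation*}
    \log M=C_1\big(\rho+\log^2(1/h)\big).
  \end{equation*}
  We take the same constant $C_1\geq1$ in \eqref{eq:dimension}, (a) and (b).

  \textit{Step 3: Choice of parameters.} Let $n,L,M$ be as in the theorem, with $C$ large, so that $\Lambda$ and $M$ are large. If $L\geq\log M$, use (a) with $\rho:=L/2$. Otherwise use (b) with $\rho:=(\log M)/(2C_1)$. In both cases $\rho\geq1$ and $\Lambda/(4C_1)\leq n\rho\leq\Lambda$. Choose $N$ such that
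  \begin{equation*}
    \frac{2C_1}{n\rho}\leq h<\frac{4C_1}{n\rho}.
  \end{equation*}
  Then $1/\Lambda\leq h\leq16C_1^2/\Lambda$. By \eqref{eq:dimension} the dimension is at most $C_1\log^3\Lambda+n/2\leq n$. Since $\log M\geq2C_1\log^2\Lambda$, the system belongs to $\cN(n,L,M)$ after idle coordinates are added. Its error is at most $C\Lambda^{-H}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
  We approximate $X$ by a finite automaton, which we then simulate in $\R^5$. Let $h:=T/N$ be small, $t_k:=kh$ and $\Delta_k:=B_{t_k}-B_{t_{k-1}}$.

  \textit{Step 1: A rounded recursion.} Apply Lemma~\ref{lem:registers} with $\rho=1/h$, so that $p\leq C\log^2(1/h)$. Let $[\,\cdot\,]$ denote coordinatewise rounding to the nearest point of $h^6\Z$, and put $\bar\beta_k:=h^{-1}\int_{t_{k-1}}^{t_k}\Phi(t_k,s)\beta(s)\dd s$. Starting from $u_0:=0$, define
  \begin{align*}
    x_k&:=[\xi]g(t_k)+\psi(t_k)\cdot u_k,\\
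    u_k&:=\Big[\Phi(t_k,t_{k-1})u_{k-1}+\bar\beta_k\big(\mu(t_{k-1},x_{k-1})h+\sigma(t_{k-1},x_{k-1})[\Delta_k]\big)\Big].
  \end{align*}
  Let $F_t:=x_k$ and $\underline t:=t_k$ for $t\in[t_k,t_{k+1})$. Clearly $\|F\|_*<\infty$. Unrolling the recursion gives
  \begin{equation*}
    x_k=\xi g(t_k)+\int_0^{t_k}\bar K_k(s)\big(\mu(\underline s,F_s)\dd s+\sigma(\underline s,F_s)\dd B_s\big)+r_k.
  \end{equation*}
  Here $\bar K_k$ is obtained by averaging $\hat K(t_k,\cdot)$ over the grid cells, and $r_k$ collects the rounding errors. Each step contributes at most $Ch^{-4}h^6(1+|x_i|)$ to $|r_k|$, for the respective $i<k$, because $\Phi$ is a contraction. The rounding of $\xi$ contributes at most $Ch^6$. Thus $\|r_k\|_4\leq Ch(1+\|F\|_*)$.

  Averaging is a contraction in $L^2$. By Assumption~\ref{ass:kernel}(i), it changes $K(t_k-\cdot)$ by at most $Ch^H$ in $L^2$. So $\bar K_k$ is within $Ch^H$ of $K(t_k-\cdot)$, and \eqref{eq:BDG} gives
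  \begin{equation*}
    \|x_k-(\cS F)_{t_k}\|_4\leq Ch^H(1+\|F\|_*).
  \end{equation*}
  Using \eqref{eq:contraction} and the H\"older continuity of $X$ in $L^4$, we obtain $\|F-X\|_*\leq\frac18\|F-X\|_*+Ch^H(1+\|F\|_*)$. For small $h$ it follows that
  \begin{equation}\label{eq:recursion error}
    \|F-X\|_*\leq Ch^H.
  \end{equation}

  \textit{Step 2: Finitely many states.} Let $\Omega_0$ be the event that $|\xi|$, all $|x_k|$ and all $|\Delta_k|$ are at most $h^{-2}$, and that every $\Delta_k$ has distance at least $h^{14}$ from the set $\mathcal D:=h^6(\Z+\frac12)$. The fourth moments are bounded. Also, the density of $\Delta_k$ is unimodal and at most $h^{-1/2}$, so the condition on the distance fails with probability at most $Ch^8$ for each $k$. Hence $\bP(\Omega_0^c)\leq Ch^7$.

  On $\Omega_0$ we have $|u_k|\leq Ch^{-7}$. So the states $([\xi],u_k)$ lie in a fixed finite set of lattice points, which we label by $1,\dots,Q$. Enlarging this set if necessary, we have
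  \begin{equation*}
    Q\geq1/h,\qquad\log Q\leq C\log^3(1/h).
  \end{equation*}
  Let $q_k$ be the label of $([\xi],u_k)$. States outside the finite set get the label $1$.

  For $|s-q|\leq\frac14$ with $q\in\{1,\dots,Q\}$ and $\operatorname{dist}(w,\mathcal D)\geq h^{14}/2$, let $f_k(s,w)$ be the label that step $k$ of the recursion produces from state $q$ and input $[w]$. Let $y_k(s)$ be the output of state $q$ at time $t_k$, truncated to $[-h^{-2},h^{-2}]$. Points with different pairs $(q,[w])$ are at least $h^{14}$ apart. By McShane's extension theorem and truncation, these functions extend to $Q^{15}$-Lipschitz functions $f_k\colon\R^2\to[0,Q]$ and $y_k\colon\R\to[-h^{-2},h^{-2}]$. On $\Omega_0$,
  \begin{equation}\label{eq:automaton}
  \begin{aligned}
    f_k(s,w)&=q_k&&\text{if }|s-q_{k-1}|\leq\tfrac14\text{ and }|w-\Delta_k|\leq h^{14}/2,\\
    y_k(s)&=x_k&&\text{if }|s-q_k|\leq\tfrac14.
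  \end{aligned}
  \end{equation}

  \textit{Step 3: Simulation.} Put $\vartheta:=Q^{-16}$ and $\varrho:=12h^{-1}\log(1/\vartheta)$, so that $e^{-\varrho h/4}=\vartheta^3$. The latent state is $Z=(S,P,R^0,R^1,O)$ and the readout is $Y:=O/\vartheta$. Superscripts of $R$ are taken modulo $2$. Initially $S=q_0$, $O=\vartheta y_0(q_0)$ and $P=R^0=R^1=0$.

  On $[t_k,t_{k+1})$, $k\geq0$, we set $\mathrm dR^{k+1}=\mathrm dB$. For $k\geq1$ we also divide this interval into four phases of length $h/4$, with the following dynamics. Coordinates that are not mentioned stay constant.
  \begin{enumerate}
    \item Compute: $\dot P=-\varrho\big(P-\vartheta f_k(S,R^k)\big)$.
    \item Amplify and erase: $\dot P=\frac\varrho3P$ and $\dot R^k=-\varrho R^k$.
    \item Copy: $\dot S=-\varrho(S-P)$.
    \item Output: $\dot O=-\varrho\big(O-\vartheta y_k(S)\big)$.
  \end{enumerate}
  The diffusion coefficient does not depend on the state. Since $\vartheta Q^{15}\leq1$, the drift has Lipschitz constant at most $C\varrho\leq Ch^{-1}\log^3(1/h)$.

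  The following bounds hold on all of $\Omega$. If $|P|\leq2Q$ before the first phase, then $|P|\leq\vartheta Q+2\vartheta^3Q$ after it, and $|P|\leq2Q$ after the second phase, which multiplies $P$ by $1/\vartheta$. The last two phases form convex combinations. Hence $|P|,|S|\leq2Q$ and $|Y|\leq h^{-2}$ at all times. Moreover, $\|R^i_T\|_2\leq\sqrt T$. Thus \eqref{eq:class} holds with $M=Q^{16}$.

  We claim that on $\Omega_0$, at each time $t_k$ with $k\geq1$,
  \begin{equation}\label{eq:invariant}
    |S-q_{k-1}|\leq\tfrac14,\qquad|R^k-\Delta_k|\leq\vartheta,\qquad|R^{k+1}|\leq\vartheta,\qquad|Y-x_{k-1}|\leq\vartheta.
  \end{equation}
  This is clear for $k=1$. Suppose that it holds at $t_k$. As $\vartheta\leq h^{14}/2$, \eqref{eq:automaton} shows that $f_k(S,R^k)=q_k$ throughout the first phase, at the end of which $|P-\vartheta q_k|\leq3\vartheta^3Q$. After the second phase, $|P-q_k|\leq3\vartheta^2Q$ and $|R^k|\leq\vartheta^3(h^{-2}+1)\leq\vartheta$. After the third phase, $|S-q_k|\leq3\vartheta^2Q+4\vartheta^3Q\leq\frac14$. In the fourth phase $Y$ therefore moves monotonically towards $x_k$, and it ends within $2\vartheta^3h^{-2}\leq\vartheta$ of $x_k$. Meanwhile $R^{k+1}$ has increased by $\Delta_{k+1}$. This proves \eqref{eq:invariant} at $t_{k+1}$.

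  \textit{Step 4: The error.} On $\Omega_0$ and for $t\in[t_k,t_{k+1})$, Step 3 shows that
  \begin{equation*}
    |Y_t-X_t|\leq|x_k-X_t|+|x_{k-1}-X_t|+\vartheta,
  \end{equation*}
  where $x_{-1}:=x_0$. By \eqref{eq:recursion error} and the H\"older continuity of $X$, the right-hand side has $L^2$-norm at most $Ch^H$. On the complement,
  \begin{equation*}
    \E\big[|Y_t-X_t|^2\mathbf 1_{\Omega_0^c}\big]\leq2h^{-4}\,\bP(\Omega_0^c)+2\|X_t\|_4^2\,\bP(\Omega_0^c)^{1/2}\leq Ch^3.
  \end{equation*}
  So we have built a five-dimensional latent SDE with error at most $Ch^H$, stiffness at most $Ch^{-1}\log^3(1/h)$, and $\log M\leq C\log^3(1/h)$. Given a large $L$, choose $N$ such that $h$ lies between $C_2L^{-1}\log^3L$ and twice this value, with $C_2$ a large constant. Then the stiffness is at most $L$ and $\log(1/h)\leq\log L$, which proves the upper bound.
\end{proof}

\begin{thebibliography}{LHEL20}

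\bibitem[AE19]{AE19}
E.~Abi~Jaber and O.~El~Euch, \emph{Multifactor approximation of rough volatility models}, SIAM J. Financial Math. \textbf{10} (2019), 309--349.

\bibitem[AK24]{AK24}
A.~Alfonsi and A.~Kebaier, \emph{Approximation of stochastic Volterra equations with kernels of completely monotone type}, Math. Comp. \textbf{93} (2024), 643--677.

\bibitem[Bax89]{Bax89}
P.~H. Baxendale, \emph{Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms}, Probab. Theory Related Fields \textbf{81} (1989), 521--554.

\bibitem[BB23a]{BB23}
C.~Bayer and S.~Breneis, \emph{Markovian approximations of stochastic Volterra equations with the fractional kernel}, Quant. Finance \textbf{23} (2023), 53--70.

\bibitem[BB23b]{BB23b}
C.~Bayer and S.~Breneis, \emph{Weak Markovian approximations of rough Heston}, arXiv:2309.07023 (2023).

\bibitem[BBP22]{BBP22}
J.~Bedrossian, A.~Blumenthal, and S.~Punshon-Smith, \emph{A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations}, Invent. Math. \textbf{227} (2022), 429--516.

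\bibitem[BPS24]{BPS24}
M.~Bergerhausen, D.~J. Pr\"omel, and D.~Scheffels, \emph{Neural stochastic Volterra equations: learning path-dependent dynamics}, arXiv:2407.19557 (2024).

\bibitem[Bra95]{Bra95}
M.~S. Branicky, \emph{Universal computation and other capabilities of hybrid and continuous dynamical systems}, Theoret. Comput. Sci. \textbf{138} (1995), 67--100.

\bibitem[CC98]{CC98}
P.~Carmona and L.~Coutin, \emph{Fractional Brownian motion and the Markov property}, Electron. Comm. Probab. \textbf{3} (1998), 95--107.

\bibitem[GGO20]{GGO20}
L.~Gonon, L.~Grigoryeva, and J.-P. Ortega, \emph{Memory and forecasting capacities of nonlinear recurrent networks}, arXiv:2004.11234 (2020).

\bibitem[GR87]{GR87}
L.~Greengard and V.~Rokhlin, \emph{A fast algorithm for particle simulations}, J. Comput. Phys. \textbf{73} (1987), 325--348.

\bibitem[Hub26]{Hub26}
F.~Huber, \emph{Pathwise non-uniqueness of the rough CIR and the rough Heston model}, arXiv:2612.01310 (2026).

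\bibitem[Kid22]{Kid22}
P.~Kidger, \emph{On neural differential equations}, arXiv:2202.02435 (2022).

\bibitem[KLS26]{KLS26}
A.~Kratsios, G.~Livieri, and P.~Schmocker, \emph{NeuralChaos: optimal adapted approximation of square integrable predictable processes}, arXiv:2607.14361 (2026).

\bibitem[Kun90]{Kun90}
H.~Kunita, \emph{Stochastic flows and stochastic differential equations}, Cambridge University Press, 1990.

\bibitem[Lan61]{Lan61}
R.~Landauer, \emph{Irreversibility and heat generation in the computing process}, IBM J. Res. Develop. \textbf{5} (1961), 183--191.

\bibitem[Led84]{Led84}
F.~Ledrappier, \emph{Quelques propri\'et\'es des exposants caract\'eristiques}, Lecture Notes in Math. 1097, Springer, 1984, 305--396.

\bibitem[LHEL20]{LHEL20}
Z.~Li, J.~Han, W.~E, and Q.~Li, \emph{On the curse of memory in recurrent neural networks: approximation and optimization analysis}, arXiv:2009.07799 (2020).

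\bibitem[New76]{New76}
D.~J. Newman, \emph{Derivative bounds for M\"untz polynomials}, J. Approx. Theory \textbf{18} (1976), 360--362.

\bibitem[NS16]{NS16}
A.~Neuenkirch and T.~Shalaiko, \emph{The order barrier for strong approximation of rough volatility models}, arXiv:1606.03854 (2016).

\bibitem[SLL06]{SLL06}
A.~Sch\"adle, M.~L\'opez-Fern\'andez, and C.~Lubich, \emph{Fast and oblivious convolution quadrature}, SIAM J. Sci. Comput. \textbf{28} (2006), 421--438.

\bibitem[Tan26]{Tan26}
A.~Tanaka, \emph{Brownian information and numerical complexity of Markovian approximations of the Volterra square-root process}, arXiv:2612.37253 (2026).

\bibitem[WLL23]{WLL23}
S.~Wang, Z.~Li, and Q.~Li, \emph{Inverse approximation theory for nonlinear recurrent neural networks}, arXiv:2305.19190 (2023).

\end{thebibliography}

\end{document}
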